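# Short proofs and a corrected convergence theorem for off-policy reinforcement learning in constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Wu, Huang and Liu (2015) state two theorems on off-policy reinforcement learning (RL) for systems with bounded inputs. The first says that the data-based iteration is equivalent to successive approximation of the Hamilton–Jacobi–Bellman equation (HJBE). The second says that its actor–critic implementation converges. We give short, self-contained proofs, assuming that the exact iterates and the optimal solution are continuously differentiable and have admissible policies. The first theorem is proved in full. The second is false as printed, as a scalar example shows. We prove its entire conclusion, uniformly in the state and the iteration index, under the original excitation condition and an added growth condition. This condition requires the best approximation error of the exact iterates to vanish sufficiently fast relative to the conditioning of the weight update. The proof consists of one residual estimate and one scalar induction.

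*Keywords:* Constrained optimal control; Off-policy reinforcement learning; Hamilton–Jacobi–Bellman equation; Policy iteration; Weighted residuals

## 1. Introduction

Successive approximation replaces the HJBE of nonlinear optimal control by a sequence of linear equations (Beard, Saridis, & Wen, 1997; Kleinman, 1968; Saridis & Lee, 1979). Abu-Khalaf and Lewis (2005) adapted it to bounded inputs by means of the nonquadratic cost of Lyshevski (1998). Off-policy RL performs the same iteration with measured trajectories in place of a model (Jiang & Jiang, 2013; Lee & Sutton, 2017; Luo, Wu, Huang, & Liu, 2014). For bounded inputs, Luo, Wu, Huang, and Liu (2015) stated an equivalence theorem for the exact iteration and a convergence theorem for its neural network (NN) implementation.

Their convergence proof has the same structure as that of Jiang and Jiang (2013, Theorem 3.1). An auxiliary value function is attached to each approximate policy and expanded in the basis. It is compared first with the NN output, and then with the exact iterate through integrals over an infinite horizon. This requires the approximate policies to be admissible, and it treats only a fixed iteration index. The convergence of the exact iteration is quoted from earlier work.

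In this paper, the auxiliary function is removed. We insert the exact iterate into the equation that the algorithm actually solves, and observe that its residual is bounded by a product of two small quantities. The resulting recursion controls all iterations at once. The results are as follows.

- Theorem 1 is the equivalence theorem. It holds for a single fixed integration interval and needs no uniqueness argument.
- Theorem 2 has the full conclusion of the convergence theorem, but it is not the printed statement, because it adds the growth condition (17). Section 5 shows that the printed statement is false. If the constants in the original proof are regarded as independent of the network size, (17) reduces to a property which that proof takes for granted (Remark 2).
- Lemma 1 proves the convergence of the exact iteration from an approximability hypothesis that is contained in (17), so this convergence need not be quoted.

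Several ingredients have precedents. The monotonicity argument is classical (Saridis & Lee, 1979). Kundu and Kunisch (2020) obtained convergence of the exact iteration from equicontinuity of the gradients, and Lemma 1 is a variant of that compactness argument. Comparison with a best approximation is the device of the lemmas of Lebesgue and Céa. Policy iteration with errors has been studied by Pang, Bian, and Jiang (2020) for linear systems, and by Cao and Pan (2024), who compare perturbed and exact Newton iterates to bound the effect of quadrature. Our recursion is of that kind, and is derived directly from the off-policy residual.

Sections 2 and 3 describe the problem and the exact iteration. Section 4 proves the two theorems, Section 5 gives the counterexample, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is its supremum over the state set $\mathcal X$. For a pair of functions $z=(V,\nu)$, let $\|z\|_\infty\triangleq\max\{\|V\|_\infty,\|\nu\|_\infty\}$. Scalar functions act on vectors componentwise. $C^1(\mathcal X)$ consists of the functions that are continuously differentiable near $\mathcal X$.

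## 2. Problem description

Let $\mathcal X\subset\mathbb R^n$ be a compact set which contains the origin and is the closure of its interior. Consider

$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U\triangleq[-\beta,\beta]^m, \tag{1}$$

where $f$ and $g$ are continuous and $f(0)=0$. A *trajectory* is a solution of (1) that stays in $\mathcal X$ and has a piecewise continuous input. The cost is

$$\int_0^\infty\big(Q(x)+W(u)\big)\,dt,\qquad W(u)\triangleq2\sum_{l=1}^m r_l\int_0^{u_l}\varphi^{-1}(\mu)\,d\mu. \tag{2}$$

Here $Q$ is continuous and positive definite, and $r_l>0$. The function $\varphi$ is odd and strictly increasing, has a bounded derivative, and satisfies $|\varphi|\le\beta$. Write $R\triangleq\operatorname{diag}(r_1,\dots,r_m)$ and $\bar r\triangleq\max_l r_l$.

For $\nu,a\in\mathbb R^m$, define

$$h(\nu,a)\triangleq2\nu^{\mathrm T}R\varphi(a)-W(\varphi(a))=2\sum_{l=1}^m r_l\int_0^{a_l}(\nu_l-s)\varphi'(s)\,ds. \tag{3}$$

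The second expression follows from the substitution $\mu=\varphi(s)$. Since $\varphi'\ge0$, it gives

$$h(\nu,a)\le h(\nu,\nu). \tag{4}$$

For $s$ between $a_l$ and $b_l$ we have $|\nu_l-s|\le|\nu_l-b_l|+|a_l-b_l|$. Hence, with $K\triangleq2\bar r\sup\varphi'$, the Cauchy–Schwarz inequality gives

$$|h(\nu,a)-h(\nu,b)|\le K\|a-b\|\big(\|\nu-b\|+\|a-b\|\big). \tag{5}$$

## 3. Model-based successive approximation

**Definition 1** (*Admissible control*). A continuous policy $u:\mathcal X\to\mathcal U$ with $u(0)=0$ is admissible if, from every initial state in $\mathcal X$, the closed-loop solution remains in $\mathcal X$, tends to the origin and has finite cost. □

If $\nu=-\frac12R^{-1}g^{\mathrm T}\nabla V$, then

$$\nabla V^{\mathrm T}(f+g\varphi(a))+Q+W(\varphi(a))=\nabla V^{\mathrm T}f+Q-h(\nu,a).$$

The HJBE can therefore be written as

$$(\nabla V^*)^{\mathrm T}f+Q=h(\nu^*,\nu^*),\qquad \nu^*=-\tfrac12R^{-1}g^{\mathrm T}\nabla V^*, \tag{6}$$

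and successive approximation from a given $\nu^{(0)}$ as

$$(\nabla V^{(i)})^{\mathrm T}f+Q=h(\nu^{(i+1)},\nu^{(i)}),\qquad \nu^{(i+1)}=-\tfrac12R^{-1}g^{\mathrm T}\nabla V^{(i)}. \tag{7}$$

These are Eqs. (9)–(10) and (12)–(14) of Luo et al. (2015). We work in the setting of that paper.

**Assumption 1.** Eqs. (6) and (7) have solutions $V^*,V^{(i)}\in C^1(\mathcal X)$ that vanish at the origin. The policies $u^*=\varphi(\nu^*)$ and $u^{(i)}=\varphi(\nu^{(i)})$, $i\ge0$, are admissible. □

Ehring, Azmi, and Haasdonk (2025) explain why smoothness and invariance of the domain are not automatic. Put

$$z^{(i)}\triangleq(V^{(i)},\nu^{(i+1)}),\qquad z^*\triangleq(V^*,\nu^*),\qquad d_i\triangleq\|\nu^{(i+1)}-\nu^{(i)}\|_\infty .$$

Along a trajectory with feedback $u=\varphi(a(x))$, Eq. (7) yields

$$\frac{d}{dt}V^{(i)}+Q+W(u)=h(\nu^{(i+1)},\nu^{(i)})-h(\nu^{(i+1)},a). \tag{8}$$

The same identity holds for $V^*$, with $\nu^*$ in place of both $\nu^{(i)}$ and $\nu^{(i+1)}$.

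**Lemma 1.** *Let Assumption 1 hold. Suppose that, for every $\varepsilon>0$, all the $\nu^{(i)}$ lie within uniform distance $\varepsilon$ of one finite-dimensional space of continuous functions. Then $\|z^{(i)}-z^*\|_\infty\to0$.*

**Proof.** (a) By (4) and (8), $V^{(i)}-V^{(i+1)}$ is nonincreasing along the trajectories of $u^{(i+1)}$, and $V^{(i)}-V^*$ is nonincreasing along those of $u^{(i)}$. Both differences tend to zero along these trajectories. Thus $V^{(i)}\ge V^{(i+1)}\ge V^*$, and $V^{(i)}$ converges pointwise.

(b) Let $(F_i,q_i)$ denote either the sequence $z^{(i)}-z^{(i-1)}$ or the sequence $z^{(i)}-z^*$, so that $g^{\mathrm T}\nabla F_i=-2Rq_i$. We claim that if $F_i\to0$ pointwise, then $q_i\to0$ uniformly.

After dividing the pair by $\max\{1,\|q_i\|_\infty\}$, we may assume that $\|q_i\|_\infty\le1$. The hypothesis then makes $\{q_i\}$ totally bounded, so it suffices to show that every subsequential limit $q$ is zero. Let $g_l$ be the $l$th column of $g$, and let $y$ be a local solution of $\dot y=g_l(y)$ from an interior point of $\mathcal X$. Then

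$$F_i(y(t))-F_i(y(0))=-2r_l\int_0^t [q_i(y(\tau))]_l\,d\tau .$$

In the limit, the integral of $[q(y)]_l$ vanishes for all small $t$. Hence $q=0$ in the interior, and by continuity on $\mathcal X$.

(c) By (a) and (b), $d_i\to0$. Along a trajectory of $u^*$, Eqs. (8), (4) and (5) give

$$\frac{d}{dt}(V^{(i)}-V^*)\ge h(\nu^{(i+1)},\nu^{(i)})-h(\nu^{(i+1)},\nu^{(i+1)})\ge-Kd_i^2 .$$

Therefore

$$0\le(V^{(i)}-V^*)(x(0))\le(V^{(0)}-V^*)(x(T))+KTd_i^2 .$$

Letting $i\to\infty$ and then $T\to\infty$ shows that $V^{(i)}\to V^*$ pointwise. The convergence is uniform by Dini's theorem, and (b) gives $\nu^{(i)}\to\nu^*$ uniformly. □

## 4. Data-based constrained optimal control

### 4.1. The off-policy equation

Fix $\Delta t>0$. For continuous $z=(V,\nu)$ and $a$, define the residual on a trajectory $(x,u)$ of length $\Delta t$ by

$$\sigma(z;a)\triangleq V(x(0))-V(x(\Delta t))+\int_0^{\Delta t}\big[h(\nu(x),a(x))-2\nu(x)^{\mathrm T}Ru-Q(x)\big]\,d\tau. \tag{9}$$

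It is affine in $z$ and involves neither $f$ nor $g$. The off-policy equation, Eq. (17) of Luo et al. (2015), is $\sigma(z^{(i)};\nu^{(i)})=0$.

**Theorem 1.** *Let $\varphi(\nu^{(i)})$ be admissible, let $V\in C^1(\mathcal X)$, and let $\nu$ be continuous. Then $\sigma((V,\nu);\nu^{(i)})=0$ on every trajectory of length $\Delta t$ if and only if $(V^{(i)},\nu^{(i+1)})=(V,\nu)$ solves (7).*

**Proof.** By the chain rule, the residual equals $-\int_0^{\Delta t}G(x,u)\,d\tau$, where

$$G(x,u)\triangleq\big[\nabla V^{\mathrm T}f+Q-h(\nu,\nu^{(i)})\big]+\big[g^{\mathrm T}\nabla V+2R\nu\big]^{\mathrm T}u .$$

Since $G$ is affine in $u$, (7) is equivalent to $G\equiv0$ on $\mathcal X\times\mathcal U$. In particular, (7) makes every residual zero.

Conversely, suppose that every residual is zero. From an interior point $x_0$, apply a constant input $u_0\in\mathcal U$ for a short time and the policy $\varphi(\nu^{(i)})$ afterwards. Along this trajectory, $G$ is right-continuous in time and has zero integral over every interval of length $\Delta t$, so it is periodic. It also tends to $G(0,0)=0$. Thus $G(x_0,u_0)=0$, and $G\equiv0$ by continuity. □

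### 4.2. The weighted residual update

Let $\{\psi_j\}$ and $\{\phi_k^l\}$, $l=1,\dots,m$, be continuous basis functions. Collect the first $L_V$ critic functions in a vector $\Psi$, and the first $L_u$ functions of the $l$th actor in $\Phi^l$. A weight vector $\theta=(\theta_V,\theta_1,\dots,\theta_m)\in\mathbb R^L$, where $L=L_V+mL_u$, defines the NN pair $z_\theta=(V,\nu)$ with

$$V=\Psi^{\mathrm T}\theta_V,\qquad \nu_l=(\Phi^l)^{\mathrm T}\theta_l .$$

The data are $M$ trajectories of length $\Delta t$, with residuals $\sigma_1,\dots,\sigma_M$. Given the current actor $\hat\nu^{(i)}$, define $Z^{(i)}$ and $\eta^{(i)}$ by

$$\big[\sigma_k(z_\theta;\hat\nu^{(i)})\big]_{k=1}^M=Z^{(i)}\theta-\eta^{(i)}. \tag{10}$$

Let $\mathcal W^{(i)}\in\mathbb R^{M\times L}$ contain the values of the weighting functions at the samples. The choice $\mathcal W^{(i)}=Z^{(i)}$ gives least squares. Starting from $\hat\nu^{(0)}=\nu^{(0)}$, the algorithm of Luo et al. (2015) computes

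$$\hat\theta^{(i+1)}=\big[(\mathcal W^{(i)})^{\mathrm T}Z^{(i)}\big]^{-1}(\mathcal W^{(i)})^{\mathrm T}\eta^{(i)},\qquad \hat z^{(i)}=(\hat V^{(i)},\hat\nu^{(i+1)})\triangleq z_{\hat\theta^{(i+1)}}. \tag{11}$$

### 4.3. Convergence with approximation

**Assumption 2.** For each network size there are $\bar M_1,\delta_1,w>0$ such that, for all $M\ge\bar M_1$ and $i\ge0$, the rows of $\mathcal W^{(i)}$ have norm at most $w$ and

$$\theta^{\mathrm T}(\mathcal W^{(i)})^{\mathrm T}Z^{(i)}\theta\ge M\delta_1\|\theta\|^2\qquad\text{for all }\theta\in\mathbb R^L. \tag{12}$$

Inequality (12) is condition (38) of Luo et al. (2015), and $w$ is the constant $\varepsilon_2$ of their proof. □

Let $B\triangleq\max\{\|\Psi\|_\infty,\|\Phi^1\|_\infty,\dots,\|\Phi^m\|_\infty\}$, so that $\|z_\theta\|_\infty\le B\|\theta\|$. The approximation error of the networks and the conditioning of the update are measured by

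$$\alpha\triangleq\sup_{i\ge0}\min_\theta\|z^{(i)}-z_\theta\|_\infty,\qquad \kappa\triangleq\frac{Bw}{\delta_1}. \tag{13}$$

With $c\triangleq2+4\bar r\beta\sqrt m\,\Delta t$, Eq. (9) gives, for every $a$,

$$|\sigma_k(z;a)-\sigma_k(z';a)|\le c\|z-z'\|_\infty. \tag{14}$$

Finally, put

$$\lambda\triangleq1+\kappa(c+K\Delta t),\qquad P\triangleq\prod_{i\ge0}\max\{1,4\lambda d_i\}. \tag{15}$$

If $\alpha\to0$ as the networks grow, then Lemma 1 applies. In that case $d_i\to0$, so $P$ has only finitely many factors different from one.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $M\ge\bar M_1$, and suppose that $\alpha\to0$ as $L_V,L_u\to\infty$. For every network with $8\lambda^2P\alpha\le1$,*

$$\|\hat z^{(i)}-z^{(i)}\|_\infty\le2\lambda P\alpha\qquad\text{for all }i\ge0. \tag{16}$$

*If moreover*

$$\lambda^2P\alpha\to0\qquad\text{as }L_V,L_u\to\infty, \tag{17}$$

*then for every $\varepsilon>0$ there are integers $L_1,L_2,I_1$ such that, for $L_V\ge L_1$, $L_u\ge L_2$, $i\ge I_1$ and all $x\in\mathcal X$,*

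*(1) $|\hat V^{(i)}(x)-V^{(i)}(x)|\le\varepsilon$ and $\|\hat\nu^{(i)}(x)-\nu^{(i)}(x)\|\le\varepsilon$;*

*(2) $|\hat V^{(i)}(x)-V^*(x)|\le\varepsilon$ and $\|\hat\nu^{(i)}(x)-\nu^*(x)\|\le\varepsilon$.*

**Proof.** Let $E_i\triangleq\|\hat z^{(i)}-z^{(i)}\|_\infty$ and $E_{-1}\triangleq0$, so that $\|\hat\nu^{(i)}-\nu^{(i)}\|_\infty\le E_{i-1}$. Since $\sigma_k(z^{(i)};\nu^{(i)})=0$ by Theorem 1, Eqs. (9) and (5) give

$$|\sigma_k(z^{(i)};\hat\nu^{(i)})|=\left|\int_0^{\Delta t}\big[h(\nu^{(i+1)},\hat\nu^{(i)})-h(\nu^{(i+1)},\nu^{(i)})\big]\,d\tau\right|\le K\Delta t\,E_{i-1}(d_i+E_{i-1}). \tag{18}$$

Choose $\theta$ with $\|z^{(i)}-z_\theta\|_\infty\le\alpha$. By (11),

$$(\mathcal W^{(i)})^{\mathrm T}Z^{(i)}(\theta-\hat\theta^{(i+1)})=(\mathcal W^{(i)})^{\mathrm T}(Z^{(i)}\theta-\eta^{(i)}).$$

By Assumption 2 and (10), the left side has norm at least $M\delta_1\|\theta-\hat\theta^{(i+1)}\|$, and the right side has norm at most $Mw\max_k|\sigma_k(z_\theta;\hat\nu^{(i)})|$. Hence

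$$\|\hat z^{(i)}-z_\theta\|_\infty\le\kappa\max_k|\sigma_k(z_\theta;\hat\nu^{(i)})| .$$

Combining this with (14) and (18), we obtain

$$E_i\le\lambda\big[\alpha+E_{i-1}(d_i+E_{i-1})\big]. \tag{19}$$

Let $p_i\triangleq\max\{1,4\lambda d_i\}$, $P_i\triangleq p_0\cdots p_i$ and $P_{-1}\triangleq1$. Suppose that $E_{i-1}\le2\lambda\alpha P_{i-1}$, which is true for $i=0$. Then $\lambda E_{i-1}\le2\lambda^2P\alpha\le1/4$, so $\lambda(d_i+E_{i-1})\le p_i/2$. Thus (19) gives

$$E_i\le\lambda\alpha+\lambda\alpha P_i\le2\lambda\alpha P_i .$$

This proves (16) by induction. Under (17), the right side of (16) tends to zero, which gives (1). Lemma 1 and the triangle inequality give (2). □

**Remark 1.** The approximate policy enters the proof only through the finite integral in (18). Its value function is never used, and its admissibility is neither assumed nor asserted. The factor $d_i+E_{i-1}$ in (18) is what makes $L_1$ and $L_2$ independent of $i$. □

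**Remark 2.** The proof of Luo et al. (2015) treats $\delta_1$ and $w$ as independent of the network size, and passes from weights to functions without accounting for $B$. If all three are regarded as constants, then $\lambda$ and $P$ are constants and (17) is just $\alpha\to0$. For bases with uniformly dense span among the continuous functions vanishing at the origin, $\alpha\to0$ follows from the uniform convergence $z^{(i)}\to z^*$ asserted by Abu-Khalaf and Lewis (2005), on which that proof relies. The reason is that a convergent sequence is totally bounded.

These three quantities cannot in fact all stay constant. By (14), the rows of $Z^{(i)}$ have norm at most $cB$. Taking the trace in (12) gives $L\delta_1\le cBw$, that is, $\kappa\ge L/c$. For this reason (17) allows $\kappa$ to grow. □

**Remark 3.** If $d_i$ decays at least geometrically, then $P$ has $O(1+\ln\lambda)$ nontrivial factors, each of size $O(\lambda)$. Thus $\ln P=O((1+\ln\lambda)^2)$, and (17) holds whenever $\kappa$ grows at most polynomially and $\alpha$ decays exponentially in $L$. □

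## 5. A counterexample without the growth condition

The following example satisfies Assumptions 1 and 2, with $\delta_1$ independent of the network size. Its bases are complete, the expansions of the exact iterates converge uniformly, and $\alpha\to0$. Nevertheless, both conclusions of Theorem 2 fail. The threshold $\bar M_1$ depends on the network size, as it must, since (12) forces $M\ge L$.

Take $\dot x=u$ on $\mathcal X=[-1,1]$, with $\beta=R=\Delta t=1$ and $\varphi=\tanh$. With $s(x)\triangleq\max\{x-\frac12,0\}$, let

$$V^*=x^2+s^2,\qquad \nu^*=-x-s,\qquad Q=2\ln\cosh\nu^* .$$

Here $h(\nu,\nu)=2\ln\cosh\nu$, so (6) holds, and $\tanh\nu^*$ is admissible. Choose $\nu^{(0)}=\nu^*$. Then $z^{(i)}=z^*$ for all $i$.

For the actor, use the basis $\nu^*,x^2,x^3,\dots$. For the critic, choose polynomials $v_j$ of degree exactly $j$, with $v_j(0)=0$ and $v_j\to V^*$ uniformly. These exist by the Weierstrass theorem, after adding $x^j/j$ to approximants of degree less than $j$. Set $v_0=0$ and $\psi_j=v_j-v_{j-1}$. Then $V^*=\sum_j\psi_j$, and the first $L_V$ functions span the polynomials of degree at most $L_V$ that vanish at zero. Both bases are linearly independent and have dense span among the continuous functions vanishing at zero.

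Let the $k$th trajectory start at $x_k$ with constant input $u_k$, where $(x_k,u_k)$ is equidistributed in $\mathcal D=[-\frac14,\frac14]^2$. All these trajectories lie in $[-\frac12,\frac12]$. When $\hat\nu^{(i)}=\nu^*$, the rows of $Z^{(i)}$ are the values $\rho(x_k,u_k)$ of a continuous row vector $\rho$. For $z_\theta=(V,\nu)$, it satisfies

$$\rho(x,u)\theta=V(x)-V(x+u)-2\int_0^1\nu(x+\tau u)\big[\tanh(x+\tau u)+u\big]\,d\tau .$$

Suppose that this vanishes on $\mathcal D$. Setting $u=0$ shows that $\nu$ vanishes on $[-\frac14,\frac14]$, so the actor weights are zero. Then the polynomial $V$ is constant, and $\theta=0$. Hence the mean $\Gamma$ of $\rho^{\mathrm T}\rho$ over $\mathcal D$ is positive definite.

Use the weighting functions $\rho\,\Gamma^{-1}$, which give the same update as least squares. Then $(\mathcal W^{(i)})^{\mathrm T}Z^{(i)}/M$ tends to the identity as $M\to\infty$, so (12) holds with $\delta_1=1/2$ for all large $M$.

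For $L_V\ge2$, the pair $(x^2,\nu^*)$ belongs to the network and agrees with $z^*$ on every data trajectory. Its residuals are zero, so (11) returns this pair. By induction, $\hat\nu^{(i)}=\nu^*$ and $\hat V^{(i)}=x^2$ for all $i$. Consequently,

$$|\hat V^{(i)}(1)-V^{(i)}(1)|=|\hat V^{(i)}(1)-V^*(1)|=\tfrac14$$

for all $i\ge0$, $L_V\ge2$ and $L_u\ge1$. The data do not visit all of $\mathcal X$, but the hypotheses of Theorem 2 of Luo et al. (2015) do not exclude this.

## 6. Conclusions

The equivalence theorem for off-policy RL follows by comparing coefficients in an expression that is affine in the input. Under Assumptions 1 and 2 and the growth condition (17), convergence of the NN implementation follows from the residual estimate (18) and a scalar induction, with network sizes independent of the iteration index. The excitation condition alone is insufficient. We do not claim that (17) is the weakest possible addition, and we have not verified it for particular bases and sampling schemes.
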